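# Sharp Limits on Confidence Intervals for a Two-Component Mixture Model When Responders Need Not Be a Random Subset

Claude

*Autonomous unpublished manuscript*

## Abstract

A treated group that contains non-responders is often modeled as a mixture of the control distribution and a shift of it. Method of moments intervals for the responder fraction $\theta$ need no parametric assumptions, but they rely on responder status being unrelated to the untreated outcome. We determine the cost of removing this assumption. We construct a confidence region that is valid in finite samples under arbitrary dependence. For normal, logistic and Laplace outcomes that do follow the mixture model, we show that no valid region has a smaller limit as the shift tends to zero, boundary cases aside.

With normal outcomes, fixed $\theta\in(0.00014,1)$ and a shift of $K\to0$ standard deviations, the threshold for valid 95% intervals to shrink is $\exp\{(a_\theta^2+o(1))/K^2\}$ patients per group, where
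$$a_\theta=\frac1{\sqrt2}\log\Big(1+\frac{e^{2\sqrt2\pi}-1}{\theta}\Big).$$
Under independence, the moment estimator needs only $n\gg K^{-4}$. The lower bound holds even if the control distribution is known and the dependence is limited to any fixed positive amount.

## 1 Introduction

When only some treated patients respond, a trial should report how many respond and by how much. Jeske and Yao$^1$ and Lubich, Jeske and Yao$^2$ study this question with independent samples $X_1,\dots,X_m$ from a control density $f$ and $Y_1,\dots,Y_n$ from
$$g(x)=(1-\theta)f(x)+\theta f(x-\delta),\qquad \delta>0.\tag{1}$$
Apart from small-sample corrections, their estimators are
$$\hat\Delta=\bar Y-\bar X,\qquad \hat\delta=\hat\Delta+\frac{S_Y^2-S_X^2}{\hat\Delta},\qquad \hat\theta=\frac{\hat\Delta}{\hat\delta}.$$
For $0<\theta<1$, the second paper obtains asymptotic intervals of length $O_p(n^{-1/2})$ whenever $f$ has a finite fourth moment.

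Although (1) leaves $f$ free, it makes the responders a random subset of the patients. This fails if the biology that determines response also affects prognosis. We therefore consider the *selection model* $Y\overset d=X+\delta Z$. Here $Z\in\{0,1\}$, and the response probability $p(x)=P(Z=1\mid X=x)$ is arbitrary:
$$g(x)=\{1-p(x)\}f(x)+p(x-\delta)f(x-\delta),\qquad \theta=E[p(X)].\tag{2}$$
Model (1) is the case of constant $p$. We call a region *valid* if it covers $(\theta,\delta)$ with probability at least $1-\alpha$ under every model (2). Our objective is to find how small a valid region can be when the data actually follow (1). This measures how far the moment intervals can be freed from their remaining assumption.

It is well recognized that variance comparisons are sensitive to correlation between the effect and the untreated outcome.$^3$ Without assumptions on that dependence, the distribution of effects is generally only bounded.$^4$ The closest work we know is that of Kim,$^5$ who obtains sharp population bounds under a *given* support restriction. In (2) the support $\{0,\delta\}$ is unknown, and our question concerns sample size. Wang, Chai and Gao$^6$ find optimal interval lengths in a different problem, the null location in a one-sample Gaussian two-groups model.

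We borrow three ideas. Stochastic dominance gives lower limits on the largest individual effect.$^{7,8}$ Fourier zeros reveal the width of a uniform blur.$^9$ Likelihood ratio order survives conditioning.$^{10}$ To our knowledge, the resulting reduction to residues and the sharp thresholds are new.

Section 2 treats identifiability and moments. Section 3 gives a valid region and a finite-sample lower bound. Section 4 contains the main result, which matches upper and lower bounds for small shifts. Sections 5 and 6 give a summary and open questions. Proofs are in the appendices.

## 2 Preliminaries

Let $\bar F,\bar G$ be the survival functions of $f,g$. Let $\phi$ be the characteristic function of $f$, and let $K=\delta/\sigma_X$.

### 2.1 Identifiability

Under (2), $X$ and $Y$ have the same distribution modulo $\delta$. For a candidate shift $d>0$ and an integrable $h\ge0$, write
$$W_h(x)=d\sum_{k\in\mathbb Z}h(x+kd).$$
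Thus $W_f$ is the density of the residue $X\bmod d$ relative to the uniform distribution.

**Proposition 2.1.** *Let $f$ be positive and log-concave, and let $g$ follow (1) with $0<\theta<1$.*

*(a) For every $d\ge\delta$ and every $d$-periodic $W\ge0$ with average one, the pair $(fW/W_f,\ gW/W_g)$ follows (2) with shift $d$.*

*(b) Suppose $\phi$ has no real zeros, and let $\lambda=-\lim_{x\to\infty}x^{-1}\log f(x)\in(0,\infty]$. Then $(f,g)$ determines $(\theta,\delta)$ within model (2) if and only if $\theta(1+e^{\lambda\delta/2})>1$.*

The proof is in Appendix A. Part (b) gives identification for every $\theta$ when $f$ is normal, and for all $\theta\ge1/2$ when $f$ is logistic or Laplace. This includes every setting simulated by Lubich, Jeske and Yao.$^2$ Part (a) says that residues are the only evidence against a larger shift.

### 2.2 Moments

Under (2), with finite variances,
$$\mu_Y-\mu_X=\theta\delta,\qquad \sigma_Y^2-\sigma_X^2=\theta(1-\theta)\delta^2+2\delta\operatorname{Cov}(X,Z).\tag{3}$$
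The covariance term makes the moment estimators inconsistent in general. Under (1) it vanishes. With a finite fourth moment, the sample moments have errors $O_p(n^{-1/2})$ for $m=n$, so $\hat\theta$ is then consistent whenever $nK^4\to\infty$.

We replace the variance equation by a trigonometric moment:
$$D(t):=E[e^{itY}]-E[e^{itX}]=(e^{it\delta}-1)E[Ze^{itX}].\tag{4}$$
This vanishes at $t=2\pi/\delta$ for every $p$. Under (1), $|D(t)|=2\theta|\sin(t\delta/2)|\,|\phi(t)|$.

## 3 Coverage and Power in Finite Samples

Take $m=n$. Let $S$ be the sample standard deviation of all $2n$ observations, and let $\hat D,\bar F_n,\bar G_n$ be the empirical versions of $D,\bar F,\bar G$. Put $c_\alpha=\sqrt{8/\alpha}$ and $e_n=\sqrt{\log(8n/\alpha)/n}$. Define $\hat C$ as the set of $(\vartheta,d)\in[0,1]\times(0,\infty)$ satisfying
$$|\hat\Delta-\vartheta d|\le c_\alpha n^{-1/2}(S+2d),\tag{5}$$
$$|\hat D(2\pi/d)|\le c_\alpha n^{-1/2}\min(2,\,2\pi S/d),\tag{6}$$
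$$\bar G_n(x+d)^{1/2}\le\bar F_n(x)^{1/2}+2e_n\quad\text{for all }x.\tag{7}$$

**Proposition 3.1.** *The region $\hat C$ is valid for every $n$, without moment conditions. Its diameter is $O_p(n^{-1/2})$ at any fixed model (2) such that*

- *$f$ has a finite fourth moment;*
- *$E[Ze^{itX}]\ne0$ for $0\le t\le4\pi/\delta$;*
- *$\bar G(x+\delta/2)>\bar F(x)$ for some $x$.*

Comparing means shows that the last condition holds when $\theta>1/2$. All three hold in every identified case of Proposition 2.1(b). The root-$n$ rate therefore survives the loss of independence, but its constant can be enormous.

**Proposition 3.2.** *Let $f$ be positive and log-concave, let the data follow (1) with $0<\theta<1$, and let $m,n$ be arbitrary. Fix $d>\delta$. Let $\mathcal E$ be the event that a given valid region contains no point with shift $d$.*

*(a) Some randomized level-$\alpha$ test of equality of the two residue densities, using only the observations modulo $d$, has power exactly $P(\mathcal E)$.*

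*(b) Even if validity is required only at the true $f$,*
$$P(\mathcal E)\le\alpha+\theta\Big\{\frac{2n}{\inf W_f}\sum_{k\ge1}\sin^2(\pi k\delta/d)\,|\phi(2\pi k/d)|^2\Big\}^{1/2}.\tag{8}$$

Both propositions are proved in Appendix B. Table 1 evaluates (8), using $\inf W_f\ge1-2\sum_{k\ge1}|\phi(2\pi k/d)|$.

| $f$ | $\theta=.5$ | $\theta=.8$ |
|---|---|---|
| Normal | $3.0\times10^{11}$ | $1.1\times10^{11}$ |
| Logistic | $3.8\times10^{5}$ | $1.5\times10^{5}$ |
| Laplace | $360$ | $140$ |

*Table 1: Lower bounds on the number of treated patients needed for a valid 95% region to exclude $d=1.25\delta$ with probability .8, when $K=1$.*

For comparison, with normal $f$, $\theta=.8$ and $K=1$, the moment interval for $\delta$ has average length $0.5\delta$ at $n=500$.$^2$

## 4 Confidence Intervals for Small Shifts

Call $f$ *regular* if

- it is positive and log-concave;
- its score $s=-f'/f$, defined by the right derivative, is Lipschitz on each of the two tails;
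- $\phi$ has no real zeros, and $t|\phi(t)|$ is eventually nonincreasing.

The normal, logistic and Laplace densities are regular.

Fix a regular $f$ and $\theta\in(0,1)$. Let $m=n\to\infty$ and $\delta=\delta_n\to0$. Say that a sequence of functions $q_n$ has *cutoff* $w_0\in[0,\infty]$ if
$$\frac{nq_n(w)}{\log n}\to\infty\quad(0<w<w_0),\qquad nq_n(w)\to0\quad(w>w_0).$$
Assume that $v\mapsto|\phi(2\pi v/\delta)|^2$ has cutoff $v_-$, and that $u\mapsto P\{\delta s(X)>u\}$ has cutoff $u_+$. The function
$$\kappa(u)=u^{-1}\log(1-\theta+\theta e^u)$$
increases strictly from $\kappa(0)=\theta$ to $\kappa(\infty)=1$. Define
$$v_+=\frac1{\kappa(u_+)},\qquad V=[v_-,v_+]\cup\{1,2,\dots,\lfloor v_+\rfloor\},\qquad L=\{(\theta v,v):v\in V\},$$
where the interval is empty if $v_->v_+$. We view each confidence region in the coordinates $(\vartheta,v)$, with $v=\delta/d$. The true point is $(\theta,1)$.

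**Proposition 4.1.** *In this setting, let the data follow (1). Exclude the boundary cases $v_-=v_+$ and $v_->v_+\in\{2,3,\dots\}$. Fix $\varepsilon>0$.*

*(a) If $n\delta^2\to\infty$, then with probability tending to one, all of $\hat C$ lies within $\varepsilon$ of $L$.*

*(b) Fix any $\gamma>0$. Let $C_n$ have coverage at least $1-\alpha$ under those models (2) that have the true $f$ and $\operatorname{Var}p(X)\le\gamma$. Then for each point of $L$, the region $C_n$ comes within $\varepsilon$ of that point with probability at least $1-\alpha-o(1)$.*

Thus $L$ is the smallest attainable limit, and $\hat C$ attains it without knowing $f$. Residues exclude the non-integer values below $v_-$. The mean and the upper tail exclude the values above $v_+$. Nothing else can be excluded.

In particular, the interval for $\theta$ spanned by $\hat C$ has length at most $\theta(\max V-\min V)+o_p(1)$. Every valid interval has length at least $\theta(\max V-\min V)-\varepsilon$ with probability at least $1-2\alpha-o(1)$.

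| $f$ | $a$ | $v_-$ | $v_+$ | $\Lambda$ |
|---|---|---|---|---|
| Normal | $\lim K\sqrt{\log n}$ | $\dfrac a{2\pi}$ | $\dfrac1{\kappa(\sqrt2a)}$ | $\dfrac{a_\theta^2}{K^2}$ |
| Logistic | $\lim K\log n$ | $\dfrac a{4\sqrt3\pi}$ | $\dfrac1\theta$ | $\dfrac{4\sqrt3\pi}{\theta K}$ |
| Laplace | $\lim\dfrac{\log n}{\log(1/K)}$ | $0$ if $a<4$; $\infty$ if $a>4$ | $\dfrac1\theta$ | $4\log\dfrac1K$ |

*Table 2: The endpoints $v_\pm$ for $a\in[0,\infty]$, and the critical value $\Lambda$ of $\log n$. Here $a_\theta=2^{-1/2}\log\{1+(e^{2\sqrt2\pi}-1)/\theta\}$.*

**Proposition 4.2.** *Let $f$ be normal with $0.00014<\theta<1$, or logistic or Laplace with $1/2<\theta<1$. Let the data follow (1), with $\theta$ and $\alpha<1/2$ fixed, $m=n\to\infty$, $K\to0$ and $(\log n)/\Lambda\to\ell\in[0,\infty]$.*

*(a) If $\ell>1$, the length of the interval for $\theta$ spanned by $\hat C$ tends to zero in probability.*

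*(b) If $\ell<1$, there is a $c>0$ such that every interval for $\theta$ with the coverage required in Proposition 4.1(b) has length at least $c$ with probability at least $1-2\alpha-o(1)$.*

The proofs are in Appendix C. Numerically, $a_{.5}^2\approx45.9$ and $a_{.8}^2\approx41.5$. For normal $f$ and $2\pi<a<a_\theta$, the optimal limit is disconnected: the truth is isolated, yet an interval of larger responder fractions cannot be rejected. For logistic or Laplace $f$ and $\theta<1/2$, identification itself fails at small $K$, by Proposition 2.1(b).

## 5 Summary

Independence of responder status and untreated outcome is often unnecessary for identification and for root-$n$ confidence regions. It matters greatly for the sample size. Under independence, the moment estimator needs $n\gg K^{-4}$ for normal, logistic and Laplace outcomes alike. Without that assumption, and for $\theta>1/2$, the best possible threshold is $K^{-4+o(1)}$ for Laplace outcomes, exponential in $K^{-1}$ for logistic outcomes, and exponential in $K^{-2}$ for normal outcomes.

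## 6 Future Work

We have not treated the boundary cases of Proposition 4.1, and the finite-sample constants in (5)–(7) are conservative. It would also be useful to find the optimal length when the bound $\gamma$ decreases with $K$, since this would connect our thresholds to those under independence.

## Appendix A: Proof of Proposition 2.1

We begin with a construction that is used again later. Let $h>0$ have finite $W_h$, and define
$$g^*=\frac{hW_f}{W_h},\qquad p(x)f(x)=\sum_{k\ge0}(f-g^*)(x-kd).\tag{9}$$
Telescoping gives $g^*(x)=\{1-p(x)\}f(x)+p(x-d)f(x-d)$. So $(f,g^*)$ follows (2) with shift $d$, provided that $0\le p\le1$.

Let $B(y)=g^*(y+d)-f(y)$. Since $W_{g^*}=W_f$, both $f-g^*$ and $B$ sum to zero along each class $x+d\mathbb Z$. Hence
$$\{1-p(x)\}f(x)=\sum_{k\ge1}B(x-kd)=-\sum_{k\ge0}B(x+kd).\tag{10}$$
The factor $W_f/W_h$ is constant on each class. A series with total zero whose terms are first nonnegative and then nonpositive has nonnegative partial sums. Therefore:

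- if $h/f$ is nondecreasing, then $p\ge0$;
- if $h(y+d)/f(y)$ is nonincreasing, then $p\le1$.

**Part (a).** Take $h=g$. By log-concavity, $f(y+b)/f(y)$ is nonincreasing in $y$ for $b\ge0$ and nondecreasing for $b\le0$. Both conditions above therefore hold when $d\ge\delta$. This proves (a) for $W=W_f$. Multiplying $f$ and $g^*$ by the periodic function $W/W_f$ preserves (2), with the same $p$.

**Part (b).** Put $\beta=e^{\lambda\delta/2}>1$. Suppose that $(f,g)$ follows (2) with shift $d$. Then $D(2\pi/d)=0$, so $d=\delta/k$ for a positive integer $k$. Comparing means shows that the responder fraction is $k\theta$.

If $k\ge2$, then $\bar G(x+\delta/2)\le\bar F(x)$ for all $x$. On the other hand, concavity gives $f(x+b)/f(x)\to e^{-\lambda b}$ for $b\ne0$, so
$$\frac{\bar G(x+\delta/2)}{\bar F(x)}\to\frac{1-\theta}\beta+\theta\beta\qquad(x\to\infty).$$
This limit exceeds one when $\theta(1+\beta)>1$, which forces $k=1$.

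Conversely, suppose $\theta(1+\beta)\le1$. Then $p(x)=\theta\{1+f(x-\delta/2)/f(x)\}$ is at most one. With shift $\delta/2$ it produces the same $g$. ∎

## Appendix B: Proof of Proposition 3.1 and Proposition 3.2

**Coverage in Proposition 3.1.** Let $U_1,\dots,U_{2n}$ be iid complex variables with sample variance
$$S_U^2=\frac1{2n(2n-1)}\sum_{i<j}|U_i-U_j|^2.$$
Given the unordered sample, the difference between the means of the two halves has mean square $2S_U^2/n$. By Markov's inequality, its modulus exceeds $c_\alpha S_U/\sqrt n$ with probability at most $\alpha/4$.

Write $Y_j=X_j'+\delta Z_j$, so that the $X_i$ and $X_j'$ are iid. Then
$$\hat\Delta-\theta\delta=(\bar X'-\bar X)+\delta(\bar Z-\theta).$$
The standard deviation of the pooled $X_i,X_j'$ is at most $S+\delta$. Also, $P(|\bar Z-\theta|>c_\alpha/\sqrt n)\le\alpha/32$. So (5) fails at the truth with probability at most $\alpha/4+\alpha/32$.

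At $t=2\pi/\delta$ we have $e^{itY_j}=e^{itX_j'}$. The $2n$ exponentials are thus iid, with $S_U\le\min(2,tS)$. So (6) fails with probability at most $\alpha/4$.

For (7), suppose $\bar G_n(x)^{1/2}>\bar G(x)^{1/2}+e_n$ at some $x$, with $\bar G_n(x)=k/n$. Then $\bar G_n(x_k)\ge k/n$ at a fixed point $x_k$ satisfying $\bar G(x_k)^{1/2}=\sqrt{k/n}-e_n$. The Kullback–Leibler divergence between Bernoulli laws with means $q,q'$ is at least $(\sqrt q-\sqrt{q'})^2$. Chernoff's bound and a union over $k$ give probability at most $ne^{-ne_n^2}=\alpha/8$. The same argument applies to downward deviations of $\bar F_n^{1/2}$. Since $\bar G(x+\delta)\le\bar F(x)$, (7) fails with probability at most $\alpha/4$.

The failure probabilities total less than $\alpha$.

**Diameter in Proposition 3.1.** Let $\xi=\hat D-D$, so that $\xi(0)=0$. With bounded fourth moments, $E|\xi'(0)|$ and $\sup_tE|\xi''(t)|$ are $O(n^{-1/2})$. For fixed $T$ it follows that
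$$\sup_{0<t\le T}\frac{|\xi(t)|}t\le|\xi'(0)|+\int_0^T|\xi''(t)|\,dt=O_p(n^{-1/2}).\tag{11}$$

By continuity, $\bar G(x+d_0)>\bar F(x)$ for some $x$ and some $d_0>\delta/2$. With probability tending to one, (7) then excludes every $d\le d_0$. The remaining frequencies $t=2\pi/d$ lie below $T=2\pi/d_0<4\pi/\delta$. There, (4) gives $|D(t)|/t\ge c|t-2\pi/\delta|$ for some $c>0$.

By (6) and (11), $d=\delta+O_p(n^{-1/2})$ uniformly on $\hat C$. Then (5) gives $\vartheta=\theta+O_p(n^{-1/2})$. ∎

**Proposition 3.2(a).** Let $\psi$ be the conditional probability of $\mathcal E$ given all residues, computed under $(f,g)$. Its power is $P(\mathcal E)$. For any common residue density $W$, the pair in Proposition 2.1(a) has the same conditional distributions given the residues, and it has shift $d$. Validity therefore gives $E_W[\psi]\le\alpha$.

**Proposition 3.2(b).** Write $H(h_1,h_2)=\|\sqrt{h_1}-\sqrt{h_2}\|_2$. For periodic functions, the norm is taken with respect to the uniform distribution on a period.

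We have $W_g\ge\inf W_f$, and the Fourier coefficients of $W_g-W_f$ are the values $D(2\pi k/d)$. For every $d>0$, Parseval's identity gives
$$H^2(W_f,W_g)\le\frac{\|W_g-W_f\|_2^2}{4\inf W_f}=\frac{2\theta^2}{\inf W_f}\sum_{k\ge1}\sin^2(\pi k\delta/d)\,|\phi(2\pi k/d)|^2.\tag{12}$$
For $g^*=gW_f/W_g$, summing over residue classes gives $H(g^*,g)=H(W_f,W_g)$. Under $(f,g^*)$, the event $\mathcal E$ has probability at most $\alpha$. The control distributions agree, so the total variation distance between the two laws of the data is at most $\sqrt n\,H(g^*,g)$. This proves (8). ∎

## Appendix C: Proof of Proposition 4.1 and Proposition 4.2

Constants $c,C>0$ may change between occurrences but do not depend on $n$.

A regular $f$ decays at least exponentially, and its score is monotone and grows at most linearly. Hence $E[s(X)^2]<\infty$, and $f'=-sf$ has finite total variation $M$. In particular, $|\phi(t)|\le M/t^2$.

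Choose $A>1$ so that $s(-A)<0<s(A)$ and $s$ is Lipschitz on both components of $\{|y|\ge A-1\}$. For fixed $v>0$, put $d=\delta/v$ and
$$\rho(u)=(1-\theta)e^{-u/v}+\theta e^{(1-1/v)u}.$$
The function $\rho$ is convex, with $\rho(0)=1$ and $\rho'(0)=\theta-1/v$. For $u>0$, $\rho(u)-1$ has the sign of $\kappa(u)-1/v$.

On the tails, $\log f(y+b)-\log f(y)=-bs(y)+O(b^2)$. Therefore
$$R(y):=\frac{g(y+d)}{f(y)}=\rho(\delta s(y))\{1+O(\delta^2)\}\quad\text{uniformly in }|y|\ge A.\tag{13}$$

### Proof of Proposition 4.1(a)

*The mean constraint.* We have $S=O_p(1)$ and $\hat\Delta=\theta\delta+o_p(\delta)$. Dividing (5) by $d$ gives $|\theta v-\vartheta|\le o_p(1)v+o(1)$, uniformly on $\hat C$. Since $\vartheta\le1$,
$$v\le1/\theta+o_p(1),\qquad\vartheta=\theta v+o_p(1).\tag{14}$$

*The tail constraint.* We show that $v\le v_++o_p(1)$ on $\hat C$. If $u_+=0$, this is (14).

Otherwise, fix $v>v_+$ and choose $u\in(0,u_+)$ with $\rho(u)>1$. By convexity, $\rho\ge\rho(u)$ on $[u,\infty)$. For large $n$, the set $\{y:\delta s(y)>u\}$ is a half-line $(x_n,\infty)$ with $x_n\ge A$. Integrating (13) against $f$ over it, and using $u<u_+$, gives
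$$\bar G(x_n+d)\ge(1+c)\bar F(x_n),\qquad n\bar F(x_n)/\log n\to\infty.$$
An empirical proportion $\hat q$ with mean $q$ satisfies $E(\sqrt{\hat q}-\sqrt q)^2\le1/n$. So, with probability tending to one, (7) fails at $d=\delta/v$, and hence at every smaller $d$.

*The trigonometric constraint.* Nothing more is needed if $v_-=0$. Otherwise fix $v_0\in(0,v_-)$ and put $T=2\pi v_0/\delta$, which is eventually at most $n$.

On $[1,n]$, apply Hoeffding's inequality to $\xi=\hat D-D$ on a grid of spacing $1/n$. The Lipschitz constant of $\xi$ is $O_p(1)$. Combining this with (11) on $(0,1]$ gives
$$\sup_{0<t\le n}\frac{|\xi(t)|}{\min(1,t)}=O_p\big(\sqrt{\log n/n}\big).$$
By (6), the same bound holds for $|D(t)|/\min(1,t)$ at $t=2\pi v/\delta$, uniformly over the points of $\hat C$ with $v\le v_0$.

Now let $v\le v_0$ be at least a fixed distance from the positive integers. Then $|\sin\pi v|\ge ct/T$. The function $\max(1,t)|\phi(t)|$ is positive, continuous and eventually nonincreasing. Hence
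$$\frac{|D(t)|}{\min(1,t)}\ge\frac{c\max(1,t)|\phi(t)|}T\ge c|\phi(T)|\gg\sqrt{\log n/n}.$$
All such $v$ are therefore excluded with probability tending to one. Since $v_0<v_-$ was arbitrary, the three steps prove (a). ∎

### Proof of Proposition 4.1(b)

It suffices to treat $v\in(v_-,v_+)$, $v=1$, and positive integers $v<v_+$. Outside the boundary cases, these values are dense in $V$. Each satisfies $\theta v<1$.

Put $d=\delta/v$. We construct a selection model with shift $d$ that cannot be distinguished from the truth.

*Step 1: Choice of $h$.* If $v\le1$, take $h=g$ and $\tau=0$.

If $v>1$, then $\kappa(u_+)<1/v<1$, so we can choose a finite $u>u_+$ with $\rho(u)<1$. Let $y_*>A$ be the first point at which $\delta s(y_*)=u$. If there is none, set $y_*=\infty$, $h=g$ and $\tau=0$. Otherwise define
$$h(y+d)=f(y)R(\min\{y,y_*\}),\qquad\tau=\bar F(y_*-\delta).$$
The ratio $h/f$ is continuous. It equals $g/f$ up to $y_*+d$, and it is proportional to $f(x-d)/f(x)$ afterwards. Hence it is nondecreasing.

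For large $n$, $R(y_*)<1$ and $f$ is decreasing beyond $y_*-\delta$. Thus
$$|g(x)-h(x)|\le f(x-\delta)\mathbf 1\{x>y_*+d\}.$$
Comparing sums with integrals gives
$$\|g-h\|_1\le\tau,\qquad W_{|g-h|}\le\tau.\tag{15}$$

Fix $u'\in(u_+,u)$. Since $s$ is Lipschitz on the right tail, eventually $\tau\le P\{\delta s(X)>u'\}$. Therefore $n\tau\to0$, and Markov's inequality gives $\tau=O(\delta^2)$.

The bound $|\phi(t)|\le M/t^2$ and the Fourier series of $W_f$ give $W_f=1+O(\delta^2)$ uniformly. The same then holds for $W_g$ and, by (15), for $W_h$.

Define $g^*$ and $p$ by (9). Appendix A gives $p\ge0$.

*Step 2: The function $p$ is nearly constant.* By (15) and the bounds on $W_f$ and $W_h$,
$$\sum_{k\in\mathbb Z}|g-g^*|(x-kd)\le\frac{\tau+|W_h(x)-W_f(x)|}d=O(\delta).$$
Comparing each term with its average over the preceding interval of length $d$ gives
$$\Big|\sum_{k\ge0}f'(y-kd)-\frac{f(y)}d\Big|\le M.$$
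Also, $(f-g)(x)=\theta\int_0^\delta f'(x-z)\,dz$, and $f$ is Lipschitz. Substituting in (9) yields, uniformly in $x$,
$$p(x)f(x)=\frac\theta d\int_0^\delta f(x-z)\,dz+O(\delta)=\theta vf(x)+O(\delta).\tag{16}$$

*Step 3: The bound $p\le1$.* For $v\le1$, this was proved in Appendix A. Let $v>1$. On $[-A,A]$, it follows for large $n$ from (16) and $\theta v<1$.

For $y\le-A$, bound $\rho$ below by its tangent at zero. For $A\le y\le y_*$, bound it above by its chord on $[0,u]$. Both lines pass through $(0,1)$ and have negative slope. By (13) and the definition of $h$,
$$\frac{h(y+d)}{f(y)}\ge1+c\delta\quad(y\le-A),\qquad\frac{h(y+d)}{f(y)}\le1-c\delta\quad(y\ge A).$$
Since $W_f/W_h=1+O(\delta^2)$, for large $n$ we have $B\ge0$ on $(-\infty,-A]$ and $B\le0$ on $[A,\infty)$. The two expressions in (10) then give $p\le1$ on both tails.

*Step 4: Indistinguishability.* The pair $(f,g^*)$ now follows (2) with shift $d$. By (16) and dominated convergence,
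$$E\big[\{p(X)-\theta v\}^2\big]\le\int\min\{f(x),C\delta\}\,dx\to0.$$
Its responder fraction $\theta^*$ therefore tends to $\theta v$, and eventually $\operatorname{Var}p(X)\le\gamma$. So $C_n$ contains $(\theta^*,d)$ with probability at least $1-\alpha$ under $(f,g^*)$.

Since $H(g^*,h)=H(W_f,W_h)$, the triangle inequality and (15) give
$$H(g^*,g)\le H(W_f,W_g)+2\sqrt\tau.$$
If $v$ is an integer, (12) vanishes. Otherwise $v>v_-$. For large $t$ we have $|\phi(kt)|\le|\phi(t)|/k$, so (12) is $O(|\phi(2\pi v/\delta)|^2)=o(1/n)$.

In both cases $\sqrt n\,H(g^*,g)\to0$. Hence $C_n$ contains $(\theta^*,d)$ with probability at least $1-\alpha-o(1)$ under the true model. ∎

### Proof of Table 2 and Proposition 4.2

For the normal, logistic and Laplace densities with mean zero and variance one, $\phi(t)$ equals, respectively,
$$e^{-t^2/2},\qquad\frac{\sqrt3t}{\sinh(\sqrt3t)},\qquad\frac1{1+t^2/2}.$$
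Thus $-\log|\phi(2\pi v/K)|^2$ is asymptotic to
$$\frac{4\pi^2v^2}{K^2},\qquad\frac{4\sqrt3\pi v}K,\qquad4\log\frac1K.$$
Comparing with $\log n$ gives $v_-$.

For the normal density, $-\log P\{\delta s(X)>u\}\sim u^2/(2K^2)$, so $u_+=\sqrt2a$. The other two scores are bounded, so $u_+=0$. This gives $v_+$.

In each row, $\ell>1$ is equivalent to $v_->v_+$, and $\ell<1$ is equivalent to $v_-<v_+$. For the normal density with $0<a<\infty$, this follows from
$$\frac{v_-}{v_+}=\frac{\log(1-\theta+\theta e^{\sqrt2a})}{2\sqrt2\pi},$$
which is increasing in $a$ and equals one at $a=a_\theta$. The remaining cases are immediate.

If $\ell<1$, then $V$ contains an interval of positive length. Given an interval $I_n$ for $\theta$, apply Proposition 4.1(b) to $I_n\times(0,\infty)$ at two distinct points of $L$. This proves (b).

If $\ell>1$, then $n\delta^2\to\infty$, and it remains to check that $v_+<2$. For logistic and Laplace $f$, this is the assumption $\theta>1/2$. For normal $f$, we have $v_+<a_\theta/(2\pi)$. The right side is at most $2$ when $\theta\ge(1+e^{2\sqrt2\pi})^{-1}\approx0.000138$. Hence $V=\{1\}$, and Proposition 4.1(a) proves (a). ∎
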